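# NEAR CONVEXITY WITH A FINITE CHOICE OF WEIGHTS: STABILITY, AND LAGRANGE MULTIPLIERS FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

Near convexity requires that one fixed weight mix every pair of points of a set. We let the weight vary in a finite set, and we let pairs fail to mix. For measurable set-valued problems in which every pair of outcomes mixes, we prove a Farkas-Minkowski alternative and a multiplier rule for almost every right-hand side of a finite dimensional constraint, with no interior assumption on the image. For rational weights we prove a stability theorem: a bounded measurable subset of $\mathbb R^n$ in which most pairs mix is close in measure to a convex set. This theorem implies Szemerédi's theorem. From it we obtain local multipliers, for almost all parameters and up to a null set of outcomes, for every measurable finite dimensional problem having no infinite family of pairwise unmixable outcomes. This class includes mixed-integer convex programs.

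## 1. Introduction

Optimality conditions in set-valued vector optimisation are usually derived from an alternative theorem, and much work has gone into weakening the convexity that such a theorem needs [**13, 9, 18**]. Huang [**8**] treated inequality and equality constraints under two hypotheses on the extended image $M$ of the problem. The first is that $M$ has an interior point. The second is that $M$ is *nearly convex*: there is one $\alpha\in(0,1)$ with $(1-\alpha)x+\alpha y\in M$ for all $x,y\in M$.

We ask how much of the requirement "one weight, every pair" a multiplier rule needs. When all ordering cones have interior, $M$ may be replaced by its closure. Equality constraints forbid this, and a choice between just two weights already makes Huang's theorem false (Example 1). We show that the failure is confined to a negligible set of right-hand sides, and that many pairs need not mix at all.

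Fix a finite set $\Lambda\subset(0,1)$, and say that $x,y$ *mix* in $M$ if $(1-\alpha)x+\alpha y\in M$ for some $\alpha\in\Lambda$. Under measurability assumptions we prove three results.

1. **All pairs mix.** A set of positive measure in $\mathbb R^n$ is then convex up to a null set (Theorem 1). This gives an alternative theorem, and multipliers for all weak E-minimisers, outside a negligible set of right-hand sides (Theorems 4 and 5). The spaces ordered by solid cones are assumed separable.

2. **Most pairs mix, and $\Lambda$ is rational.** A subset of the unit ball of $\mathbb R^n$ is then close to a convex set, uniformly over all measurable sets (Theorem 2). This is the central result, and it gives approximate multipliers (Corollary 1).

3. **Every infinite subset contains a mixing pair, and $\Lambda$ is rational.** A value function on $\mathbb R^n$ then has a local affine minorant, up to a null set, touching it at almost every point where it is finite (Theorems 3 and 6). This applies to mixed-integer convex programs with unbounded integer variables and irrational data (Corollary 2).

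For a single weight, the first result follows from the theorem of Steinhaus and the segment principle [**8**, Proposition 1]. Stability for a single weight, measured by the volume of the set of all mixtures, was studied by Figalli and Jerison [**4**]. Tests of convexity that inspect a whole segment appear in [**14**]. With finitely many weights the problem becomes arithmetic, and our proof rests on the work of Furstenberg, Host, Kra and Ziegler [**5, 6, 19, 20**].

For $\Lambda=\{1/2\}$, the third hypothesis is the necessary condition for mixed-integer convex representability found by Lubin, Vielma and Zadik [**12**]. They use it as an obstruction, whereas we derive multipliers from it. Our Lemma 4 is a measure-theoretic relative of the localisation arguments for closed sets in [**10**]. Generic optimality conditions for smooth problems go back to [**16**]. For mixed-integer problems, see [**1**] for optimality certificates under a Slater condition and [**3**] for exact penalties with rational linear data.

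Section 2 fixes the notation and treats sets in which almost all pairs mix. Section 3 proves the stability theorem and its consequence for functions. Section 4 gives the alternative theorem, and Section 5 the optimality conditions.

## 2. Notations and Preliminaries

All vector spaces are real, all topologies are Hausdorff, and $O$ is the null element. Throughout, $\Lambda$ is a nonempty finite subset of $(0,1)$ with $1-\Lambda=\Lambda$. The symmetry costs nothing, since enlarging $\Lambda$ weakens our hypotheses. Let $k$ be the number of elements of $\Lambda$, and let $\gamma=\min\Lambda$. The *mixtures* of $x$ and $y$ are the points $(1-\alpha)x+\alpha y$, $\alpha\in\Lambda$.

We write $|B|$ for Lebesgue measure, $\triangle$ for symmetric difference, and $Q(x,r)$ for an open ball in $\mathbb R^n$. The *essential closure* of a measurable set $B$ consists of the points all of whose neighbourhoods meet $B$ in positive measure. It is closed and contains almost all of $B$.

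**Definition 1:** Two points *mix in* $B$ if one of their mixtures lies in $B$. The set $B$ is *$\Lambda$-convex* if any two of its points mix in $B$. It is *$\Lambda$-recurrent* if every infinite subset of $B$ contains two distinct points which mix in $B$. For measurable $B\subset\mathbb R^n$, put
$$\Delta(B)=\bigl|\{(x,y)\in B\times B : x\text{ and }y\text{ do not mix in }B\}\bigr|.$$

A nearly convex set is $\{\alpha,1-\alpha\}$-convex. Deleting from a convex set the zeros of a polynomial of degree less than $k$ leaves a $\Lambda$-convex set. Finite unions and affine images of $\Lambda$-recurrent sets are $\Lambda$-recurrent. By parity, $\mathbb Z^d$ is $\{1/2\}$-recurrent.

**Lemma 1.** *In a topological vector space, the closure of a $\Lambda$-convex set is convex.*

**Proof:** The closure is $\Lambda$-convex because $\Lambda$ is finite. If its intersection with some line had a gap, the endpoints of the gap would not mix. ∎

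**Lemma 2.** *Suppose that all mixtures of $x_0$ and $y_0$ are density points of a measurable set $N\subset\mathbb R^n$. As $r\to0$, the proportion of $y\in Q(y_0,r)$ for which all mixtures of $x$ and $y$ lie in $N$ tends to $1$, uniformly in $x\in Q(x_0,r)$.*

**Proof:** Let $z=(1-\alpha)x_0+\alpha y_0$. The map $y\mapsto(1-\alpha)x+\alpha y$ sends $Q(y_0,r)$ into $Q(z,r)$. The set of $y$ sent outside $N$ has measure at most $\gamma^{-n}|Q(z,r)\setminus N|=o(r^n)$. Now sum over $\alpha$. ∎

**Theorem 1.** *Let $B\subset\mathbb R^n$ be measurable, with essential closure $C$.*

(i) *If $\Delta(B)=0$, then $C$ is convex and $|B\triangle C|=0$.*

(ii) *If $B$ is $\Lambda$-convex and $|B|>0$, then moreover $C=\operatorname{cl}B$.*

**Proof:** (i) Suppose that $x,y\in C$ do not mix in $C$. All nearby pairs have their mixtures outside $C$, so almost all of them have their mixtures outside $B$. This gives $\Delta(B)>0$. Hence $C$ is $\Lambda$-convex, and it is convex by Lemma 1.

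Suppose that $|C\setminus B|>0$. Removing a null set, we obtain a nonempty set $N\subset(\operatorname{int}C)\setminus B$ consisting of density points of itself. Take $p\in N$ and a small ball $Q(p,r)\subset C$. This ball contains a density point $x_1$ of $B$. By Lemma 2 with $x_0=y_0=p$, it also contains a point $y_1$ such that all mixtures of $x_1$ and $y_1$ lie in $N$.

Apply Lemma 2 again, with the variables exchanged. For small $\rho$ and every $y\in Q(y_1,\rho)$, at least two thirds of the points $x\in Q(x_1,\rho)$ have all their mixtures with $y$ in $N$. At least two thirds of $Q(x_1,\rho)$ also lies in $B$. Since $y_1\in C$, we have $|B\cap Q(y_1,\rho)|>0$. Thus $\Delta(B)>0$, a contradiction.

(ii) Fix $y\in B$. Every $x\in C$ mixes with $y$ in $C$, since otherwise almost every $x'\in B$ near $x$ would fail to mix with $y$ in $B$. Repeated mixing with $y$ gives a sequence in $C$ converging to $y$. Hence $B\subset C$. ∎

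Part (i) is false for every infinite set $\Lambda$ of weights. Indeed, Kolountzakis [**11**] constructed a set $N$ of positive measure, which we may take in $[0,1]$, such that $x+t\Lambda\not\subset N$ for almost all $(x,t)$. Almost all pairs then mix in $[-1,2]\setminus N$.

## 3. Stability and $\Lambda$-recurrent Epigraphs

In this section $\Lambda$ is rational, and $q$ is a common denominator of its elements. The obstacle to a stable form of Theorem 1 is that a sequence of sets may oscillate faster and faster. We exclude this by ergodic theory.

Let $(X,\mu,T)$ be an invertible ergodic system on a standard probability space. There are a factor $X_\infty$ and a probability measure $\nu$ on $X_\infty^{q+1}$ with the following properties.

**(E1)** For bounded measurable $f_0,\dots,f_q$ on $X$,
$$\lim_{L\to\infty}\frac1L\sum_{d=1}^L\int\prod_{i=0}^q f_i\circ T^{id}\,d\mu=\int\prod_{i=0}^q\mathbb E(f_i\mid X_\infty)(x_i)\,d\nu .$$

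**(E2)** $X_\infty$ is an inverse limit of ergodic nilsystems $X_j=\mathcal G_j/\Gamma_j$ with their Haar measures. The maps $X_{j+1}\to X_j$ are equivariant with respect to surjective Lie group homomorphisms $\mathcal G_{j+1}\to\mathcal G_j$.

**(E3)** For all $g,h\in\mathcal G_j$, the image of $\nu$ in $X_j^{q+1}$ is invariant under $(g,gh,\dots,gh^q)$.

**(E4)** If $R\subset X_\infty$ and $\mu(R)>0$, then $\nu(R^{q+1})>0$.

Properties (E1) and (E2) are the structure theorem [**6, 20**] and the description of factor maps between nilsystems [**7**, Chapter 13]. As usual, $\mathcal G_j$ is taken to act faithfully and to be generated by its identity component and the element defining $T$. Property (E3) holds because the image of $\nu$ is the Haar measure of the Hall-Petresco nilmanifold; see [**19**] and [**2**, Section 5]. Property (E4) is Furstenberg's multiple recurrence theorem [**5**].

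**Lemma 3.** *Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary, pairwise independent sequence of $\{0,1\}$-valued random variables with mean $p\in(0,1)$. Then for some $d\geqslant1$ the event*
$$\xi_0=\xi_{qd}=1,\qquad \xi_{\alpha qd}=0\quad\forall\alpha\in\Lambda\tag{1}$$
*has positive probability.*

**Proof:** Suppose that all these events are null. Let $T$ be the shift, and let $A=\{\xi_0=1\}$. For each $r\geqslant1$, the averages of $\xi_r,\xi_{2r},\dots$ converge to $p$ in $L^2$ by pairwise independence, and hence almost surely by Birkhoff's theorem. Choose an ergodic component $(X,\mu,T)$ in which these limits hold almost surely and the events (1) are null. Then
$$\int_A g\,d\mu=p\int g\,d\mu\quad\text{whenever $g$ is bounded and $T^r$-invariant for some }r\geqslant1.\tag{2}$$

Let $f$ be a Borel version of $\mathbb E(1_A\mid X_\infty)$ with values in $[0,1]$, and let $S=\{f>0\}$. By (E1),
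$$\int f(x_0)f(x_q)\prod_{\alpha\in\Lambda}\bigl(1-f(x_{\alpha q})\bigr)\,d\nu=0.\tag{3}$$
In particular, the set $\Pi=\{x_0\in S,\ x_q\in S,\ x_{\alpha q}\notin S\ \forall\alpha\in\Lambda\}$ is $\nu$-null.

Take a one-parameter subgroup of some $\mathcal G_j$. By (E2) it lifts successively to all the later groups. It therefore defines a continuous measure-preserving flow $(\varphi_t)$ on $X_\infty$. We claim that $S$ is invariant under this flow.

For real $s,t$, put
$$R_{s,t}=\{x:\ \varphi_sx\in S,\ \ \varphi_{s+qt}x\in S,\ \ \varphi_{s+\alpha qt}x\notin S\ \ \forall\alpha\in\Lambda\}.$$
The map $(x_i)\mapsto(\varphi_{s+it}x_i)$ preserves $\nu$ by (E3), and it sends $R_{s,t}^{q+1}$ into $\Pi$. Hence $\mu(R_{s,t})=0$ by (E4).

By Fubini's theorem, for almost every $x$ the set $S_x=\{s\in\mathbb R:\varphi_sx\in S\}$ satisfies $\Delta(S_x)=0$. By Theorem 1 it is, up to a null set, a possibly empty interval. So $|S_x\triangle(S_x-t)|\leqslant2|t|$. Integrating over $x$ and over $s\in[0,L]$ gives
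$$L\,\mu(S\triangle\varphi_{-t}S)\leqslant2|t|\qquad\forall L>0.$$
This proves the claim.

It follows that $g_j=\mathbb E(1-1_S\mid X_j)$ is invariant under the identity component of $\mathcal G_j$. Thus $g_j$ is almost everywhere constant on each of the finitely many connected components of $X_j$. Since $T$ permutes these components, (2) applies to $g_j$. Letting $j\to\infty$, we obtain
$$p\bigl(1-\mu(S)\bigr)=\int f\,(1-1_S)\,d\mu=0.$$
Hence $f>0$ almost everywhere. Since $\int f\,d\mu=p<1$, the set $R=\{0<f<1\}$ has positive measure. The integrand in (3) is positive on $R^{q+1}$, which contradicts (E4). ∎

**Theorem 2.** *Let $\Lambda$ be rational, $n\geqslant1$ and $\varepsilon>0$. There is $\delta>0$ such that every measurable $B\subset Q(O,1)\subset\mathbb R^n$ with $\Delta(B)<\delta$ satisfies $|B\triangle C|<\varepsilon$ for some convex set $C$.*

**Proof:** Otherwise there are sets $B_j$ with $\Delta(B_j)\to0$, each at distance at least $\varepsilon$ from every convex set. We may assume that $1_{B_j}\to f$ weak* in $L^\infty(\mathbb R^n)$.

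Suppose first that $f=1_B$ for some set $B$. Then $1_{B_j}\to1_B$ in $L^1$, and hence $\Delta(B)=\lim\Delta(B_j)=0$. By Theorem 1, $B$ is convex up to a null set. This contradicts the choice of $B_j$.

Therefore $f$ has a Lebesgue point $x_0$ with $p=f(x_0)\in(0,1)$. For $r>0$, take $x$ and $h$ independent and uniformly distributed in $Q(x_0,r)$ and $Q(O,r^2)$. Put
$$\xi_i=1_{B_j}(x+ih),\qquad i\in\mathbb Z.$$
Take a limit point of the laws of these sequences as $j\to\infty$, and then a limit point as $r\to0$. The resulting law has three properties.

* It is stationary, since the laws of $(x,h)$ and $(x+h,h)$ differ by at most a constant times $r$ in total variation.
* The events (1) are null. For fixed $r$ and $d$, the pair $(x,x+qdh)$ has a bounded density, so the probability of (1) is at most a constant times $\Delta(B_j)$.
* Its coordinates are pairwise independent with mean $p$. For $i\ne l$, the pair $(x+ih,x+lh)$ has a density, and $1_{B_j}\otimes1_{B_j}\to f\otimes f$ weak*. Hence $\mathbb E\,\xi_i\xi_l\to\mathbb E\,f(x+ih)f(x+lh)$ as $j\to\infty$. This tends to $p^2$ as $r\to0$, because $x_0$ is a Lebesgue point. The mean is computed in the same way.

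These properties contradict Lemma 3. ∎

Some deep input is unavoidable here, because Theorem 2 implies Szemerédi's theorem. Take $\Lambda=\{1/q,\dots,(q-1)/q\}$ with $q\geqslant4$. Let $P\subset\{1,\dots,L\}$ contain no arithmetic progression of length $q-1$, and put
$$B=[-1,3]\setminus\bigcup_{i\in P}\bigl[i/L,\,(i+\tfrac14)/L\bigr].$$
If two points of $B$ do not mix, the indices of the deleted intervals containing their mixtures form a progression, so they are all equal. Hence $\Delta(B)\leqslant8q/L$. But $B$ is at distance at least $|P|/4L$ from every interval, where $|P|$ is the cardinality. After rescaling, Theorem 2 gives $|P|=o(L)$.

We turn to measurable functions $v:\mathbb R^n\to[-\infty,+\infty]$, and write $\operatorname{epi}v=\{(s,x)\in\mathbb R\times\mathbb R^n:s>v(x)\}$. For $v(x)$ finite and $v(y)<+\infty$, consider the condition
$$v\bigl((1-\alpha)x+\alpha y\bigr)\leqslant(1-\alpha)v(x)+\alpha v(y)\quad\text{for some }\alpha\in\Lambda.\tag{4}$$

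**Lemma 4.** *Let $\operatorname{epi}v$ be $\Lambda$-recurrent, and let $v$ be finite on a set $A$ of positive measure. Then there are an open ball $Q$ and $h\in\mathbb R$ such that $P=Q\cap\{v<h\}$ satisfies $|A\cap P|>0$, and (4) holds for almost all $(x,y)\in(A\cap P)\times P$.*

**Proof:** Suppose not. Start with any $Q_1,h_1$ such that $|A\cap Q_1\cap\{v<h_1\}|>0$. We construct $Q_i,h_i$ with the same property, together with independent random points $\eta_i\in Q_i$.

Given $Q_i$ and $h_i$, condition (4) fails on a set of pairs of positive measure. Hence there are rationals $s_i,t_i<h_i$ such that a set of pairs $(x,y)$ of positive measure satisfies
$$x\in A\cap Q_i\cap\{v<s_i\},\qquad y\in Q_i\cap\{v<t_i\},$$
$$(1-\alpha)x+\alpha y\in N_{i,\alpha}:=\{v>(1-\alpha)s_i+\alpha t_i\}\quad\forall\alpha\in\Lambda.$$
Choose such a pair $(x_i,y_i)$ for which all these points are density points of the respective sets. Let $\eta_i$ be uniformly distributed in a small ball about $y_i$ inside $Q_i$. For $x\in\mathbb R^n$, define the event
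$$\Omega_i(x)=\{(1-\alpha)x+\alpha\eta_i\in N_{i,\alpha}\ \ \forall\alpha\in\Lambda\}.$$
If the ball is small enough, then with probability greater than $1-4^{-i}$ both $\Omega_i(x_i)$ and $v(\eta_i)<t_i$ hold.

Translation is continuous in $L^1$. So we can choose a ball $Q_{i+1}\subset Q_i$ centred at $x_i$ such that
$$\mathbb P\bigl(\Omega_l(x)\triangle\Omega_l(x')\bigr)<\frac{4^{-i}}{i+1}\qquad\forall l\leqslant i,\ \ \forall x,x'\in Q_{i+1}.\tag{5}$$
Put $h_{i+1}=s_i$. The construction can continue because $x_i$ is a density point of $A\cap\{v<s_i\}$.

The points $x_i,\eta_{i+1},\eta_{i+2}$ all lie in $Q_{i+1}$. By independence, the bound (5) applies to the $i+1$ events
$$\Omega_i(x_i)\triangle\Omega_i(\eta_{i+1}),\qquad\Omega_l(\eta_{i+1})\triangle\Omega_l(\eta_{i+2})\quad(l\leqslant i).$$
The total probability of all exceptional events is at most $2\sum_{i\geqslant1}4^{-i}<1$. Hence in some realisation $v(\eta_i)<t_i$ for all $i$, and $\Omega_l(\eta_j)$ holds for all $l<j$.

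For $l<j$ we have $t_j<h_j\leqslant s_l$, and so
$$v\bigl((1-\alpha)\eta_j+\alpha\eta_l\bigr)>(1-\alpha)t_j+\alpha t_l\qquad\forall\alpha\in\Lambda.$$
Thus no two of the points $(t_i,\eta_i)\in\operatorname{epi}v$ mix. In particular they are distinct, and this contradicts recurrence. ∎

The next lemma uses the Denjoy-Khintchine theorem [**15**, Chapter IX, §10]: a finite measurable function of one variable has a finite approximate derivative at almost every point where its upper right approximate derivate is not $+\infty$.

**Lemma 5.** *Let $n=1$, and let $v$ be finite on a measurable set $A$. Suppose that (4) holds for almost all $(x,y)\in A\times\{v<+\infty\}$. Then at almost every $x\in A$ the function $v$ has a finite approximate derivative $v'(x)$, and*
$$v(y)\geqslant v(x)+v'(x)(y-x)\quad\text{for almost all }y.$$

**Proof:** Almost every $x\in A$ is a density point of $A$, is a point of approximate continuity of $v$, and satisfies (4) with almost every $y\in\{v<+\infty\}$. Fix such a point, and normalise so that $x=0$ and $v(0)=0$.

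Let $\sigma\in\mathbb R$ be such that $S_0=\{y>0:v(y)<\sigma y\}$ has positive measure. Such numbers exist. We claim that
$$\{y>0:v(y)\leqslant\sigma y\}\text{ has right density }1\text{ at }0.\tag{6}$$

By (4), for almost every $y\in S_0$ some $\alpha y$ lies in $S_0$. So the essential closure of $S_0$ contains a sequence $y_0>y_1>\cdots$ tending to $0$, with successive ratios in $\Lambda$. Consequently
$$|S_0\cap(\gamma R/2,R)|>0\qquad\text{for }0<R\leqslant y_0.\tag{7}$$

Fix $\varepsilon\in(0,1/2)$, and put $L=4/\gamma^2$ and $c=\min\{\varepsilon/4,\gamma/(4k)\}$. By Theorem 2 and scaling, there is $\delta>0$ with the following property: if $B\subset(0,Lr)$ is at distance at least $cr$ from every interval, then $\Delta(B)\geqslant\delta r^2$. Choose $0<\theta<\min\{1/4,\delta/L\}$. Then choose $0<r_0\leqslant y_0/L$ such that $|(0,Lr)\setminus A|\leqslant\theta r$ for all $r\leqslant r_0$.

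For $\beta>0$, let
$$S=\{y>0:v(y)<\beta+\sigma y\},\qquad m(r)=|S\cap(0,r)|/r.$$
The function $m$ is continuous, and $m(r)\to1$ as $r\to0$. Suppose that $m$ takes the value $1-\varepsilon$ in $(0,r_0]$, and let $r$ be the first such point. Then
$$|S\cap(0,\varepsilon r/2)|\geqslant\varepsilon r/4,\qquad|(\varepsilon r/2,r)\setminus S|\geqslant\varepsilon r/2.\tag{8}$$

By (7), we can choose $y\in S_0\cap(\gamma Lr/2,Lr)$ satisfying (4) with almost every $x'\in A$. The set $S\cap A\cap(0,r)$ has measure at least $r/4$. Almost every point of it has a mixture with $y$ in $S$, and this mixture lies in $(2r,Lr)$. One weight serves a subset of measure at least $r/(4k)$. Hence
$$|S\cap(2r,Lr)|\geqslant\gamma r/(4k).\tag{9}$$

Any interval misses $(0,\varepsilon r/2)$, misses $(2r,Lr)$, or contains $(\varepsilon r/2,r)$. By (8) and (9), the set $B=S\cap(0,Lr)$ is therefore at distance at least $cr$ from every interval. So $\Delta(B)\geqslant\delta r^2$. On the other hand, by (4) almost every pair in $(A\cap B)\times B$ mixes in $B$. So $\Delta(B)\leqslant\theta Lr^2<\delta r^2$, a contradiction.

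Thus $m>1-\varepsilon$ on $(0,r_0]$. Since $r_0$ does not depend on $\beta$, we may let $\beta\to0$. As $\varepsilon$ is arbitrary, (6) follows.

By (6), the upper right approximate derivate at $x$ is at most $\sigma$. The Denjoy-Khintchine theorem now gives a finite $v'(x)$ for almost every $x\in A$. Moreover $v'(x)\leqslant\sigma$ for every $\sigma$ as above, which is the required inequality for almost all $y>x$. Reflection gives it for almost all $y<x$. ∎

**Theorem 3.** *Let $\Lambda$ be rational, and let $v:\mathbb R^n\to[-\infty,+\infty]$ be measurable with $\operatorname{epi}v$ $\Lambda$-recurrent. Then at almost every $x$ where $v$ is finite, $v$ has an approximate gradient $p$, and*
$$v(y)\geqslant v(x)+\langle y-x,p\rangle\quad\text{for almost all $y$ in a neighbourhood of }x.\tag{10}$$

**Proof:** By exhaustion, it suffices to show that every set $A$ of positive measure on which $v$ is finite has a subset of positive measure on which the conclusion holds.

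Take $Q,h,P$ from Lemma 4. Let $\tilde v=v$ on $P$ and $\tilde v=+\infty$ elsewhere. The mixture supplied by (4) for two points of $P$ lies in $P$. So $\tilde v$ satisfies (4) for almost all pairs in $(A\cap P)\times P$. By Fubini's theorem, for almost every direction $e$, Lemma 5 applies to $\tilde v$ on almost every line parallel to $e$.

Choose a basis of such directions. In these coordinates $\tilde v$ has approximate partial derivatives almost everywhere in $A\cap P$. By Whitney's theorem [**17**, Theorem 1], it agrees with a $C^1$ function $g$ on a set $A'\subset A\cap P$ of positive measure.

For each $e$, almost every point of $A'$ is a linear density point of $A'$ in the direction $e$. At such a point $x$, the approximate derivative in that direction is $\langle e,\nabla g(x)\rangle$. Lemma 5 and Fubini's theorem therefore give
$$\tilde v(y)\geqslant v(x)+\langle y-x,\nabla g(x)\rangle\qquad\text{for almost all }(x,y)\in A'\times\mathbb R^n.$$
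For $y$ near $x$, we have $y\in Q$ and the right side is less than $h$. There $\tilde v$ can be replaced by $v$. Finally, $\nabla g(x)$ is the approximate gradient of $v$ at every density point $x\in A'$ of $A'$. ∎

## 4. $\Lambda$-semiconvexlike Set-Valued Maps and Farkas-Minkowski Alternative Theorems

In this section $\Lambda$ need not be rational. Let $Z$ and $W$ be topological vector spaces with convex cones $Z_+$ and $W_+$ containing $O$. Suppose that $Z$ is separable and that $\operatorname{int}Z_+\neq\emptyset$. The cone $W_+$ may have empty interior, and $W_+=\{O\}$ gives equality constraints. Dual cones are marked by a star.

Let $D$ be a nonempty set, and let $G:D\to2^Z$ and $H:D\to2^W$ have nonempty values. Put $U=Z\times W$, $U_+=Z_+\times W_+$, $J(x)=G(x)\times H(x)$, and
$$M=J(D)+(\operatorname{int}Z_+)\times W_+,\qquad A=H(D)+W_+.$$
For $B\subset U$ write $B_z=\{w:(z,w)\in B\}$.

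**Definition 2:** The map $J$ is *$\Lambda$-semiconvexlike* if there is $u\in\operatorname{int}Z_+$ such that, for all $p_1,p_2\in J(D)$ and $\varepsilon>0$, some $\alpha\in\Lambda$ satisfies
$$\varepsilon(u,O)+(1-\alpha)p_1+\alpha p_2\in J(D)+U_+.$$

Every nearly semiconvexlike map in the sense of [**8**] has this property for a suitable $\Lambda$.

**Proposition 1.** *If $J$ is $\Lambda$-semiconvexlike, then $M$ is $\Lambda$-convex.*

**Proof:** For small $\varepsilon$, two given points of $M$ can be written as $p_i+\varepsilon(u,O)+c_i$, with $p_i\in J(D)$ and $c_i\in(\operatorname{int}Z_+)\times W_+$. Use the weight supplied by Definition 2. ∎

We work in either of two settings.

**(a)** $W$ is finite dimensional, and $M$ meets each finite dimensional affine subspace in a Lebesgue measurable set. *Negligible* means Lebesgue null.

**(b)** $W$ is a Baire space, and each $M_z$ has the Baire property. *Negligible* means meagre.

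The conditions on $M$ hold, for instance, if $D$ is Polish, $Z$ and $W$ are separable Banach spaces, and $W_+$ and the graph of $J$ are Borel. In that case $M$ is analytic.

For $b\in W$ and a nonempty convex set $E\subset Z$, consider two systems.

**System 1.** There is $x\in D$ with $-(G(x)+E)\cap\operatorname{int}Z_+\ne\emptyset$ and $(b-H(x))\cap W_+\neq\emptyset$.

**System 2.** There is $(z^*,w^*)\in U_+^*\setminus\{O\}$ with
$$\langle z+e,z^*\rangle+\langle w-b,w^*\rangle\geqslant0\qquad\forall(z,w)\in J(D),\ \forall e\in E.$$

**Theorem 4.** *Assume* (a) *or* (b)*. Let $J$ be $\Lambda$-semiconvexlike, and suppose that $A$ is not negligible. Then there is a negligible set $\mathcal N\subset W$ such that, for every $b\notin\mathcal N$ and every nonempty convex $E$, exactly one of the two systems has a solution. If $b\in A\setminus\mathcal N$, every solution of System 2 has $z^*\neq O$.*

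**Proof:** By Lemma 1, the sets $C=\operatorname{cl}M$, $\operatorname{cl}A$ and $\operatorname{cl}M_z$ are convex. The sets $M_{su}$ increase to $A$ as $s\to\infty$, so some $M_{s_0u}$ is not negligible. Its closure has interior, and
$$(s_0u+\operatorname{int}Z_+)\times\operatorname{cl}M_{s_0u}\subset C.$$
Hence $\operatorname{int}C\ne\emptyset$.

If $B$ is a dense subset of $C$ with $B+(\operatorname{int}Z_+)\times\{O\}\subset B$, then
$$(\operatorname{int}C)_z\subset\operatorname{cl}B_z\qquad\forall z\in Z.\tag{11}$$
Indeed, for $(z,w)\in\operatorname{int}C$ and small $\varepsilon$, the point $(z-\varepsilon u,w)$ is a limit of points $(z',w')\in B$ with $z-z'\in\operatorname{int}Z_+$. These satisfy $w'\in B_z$.

We claim that
$$(\operatorname{int}C)_z\setminus M_z\text{ is negligible for every }z\in Z.\tag{12}$$

In setting (a), put $L=\operatorname{span}\{u,z\}\times W$. The set $M\cap L$ is $\Lambda$-convex, and it has positive measure in $L$ by the choice of $s_0$. By (11), its closure contains $L\cap\operatorname{int}C$. By Theorem 1, it contains almost all of $L\cap\operatorname{int}C$. So for almost every $b\in(\operatorname{int}C)_z$, Fubini's theorem gives $z'\in z-\operatorname{int}Z_+$ with $(z',b)\in M$. Then $(z,b)\in M$, and (12) follows.

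In setting (b), let $B$ be the set of $(z,w)$ such that $M_z$ is comeagre near $w$. It is a nonempty subset of $C$, stable under addition of $(\operatorname{int}Z_+)\times\{O\}$. Let $(z,w)\in B$ and $m\in M$. In each neighbourhood of $w$, a nonmeagre set of points $w'$ is such that $(z,w')$ mixes with $m$ by one and the same weight. By the Baire property, some mixture of $(z,w)$ and $m$ lies in $\operatorname{cl}B$. Since $\Lambda$ is finite, this remains true for $(z,w)\in\operatorname{cl}B$. Repeated mixing gives $m\in\operatorname{cl}B$, so (11) applies to $B$. The set $B_z$ is open, and $M_z$ is comeagre in it by the Banach category theorem. This proves (12).

Let $\mathcal N$ be the union of the boundary of $\operatorname{cl}A$ and the sets in (12), for $z$ in a countable dense set $Z_0\subset Z$. Let $b\notin\mathcal N$ and $(z,b)\in\operatorname{int}C$. There is $z'\in Z_0\cap(z-\operatorname{int}Z_+)$ with $(z',b)\in\operatorname{int}C$. Then $(z',b)\in M$, and so $(z,b)\in M$.

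Suppose that System 1 has no solution. Then $(-E)\times\{b\}$ misses $M$, and hence it misses $\operatorname{int}C$. Separate these two convex sets by a nonzero continuous functional. Since $C+U_+\subset C$ and $J(D)\subset C$, this functional solves System 2.

If $b\in A\setminus\mathcal N$, then $b\in\operatorname{int}\operatorname{cl}A$. No nonzero functional supports $A$ at $b$, so System 2 forces $z^*\ne O$. Finally, a solution of System 1 gives $b\in A$ and violates the inequality of System 2 whenever $z^*\neq O$. So the two systems cannot both be solvable. ∎

The exceptional set cannot be omitted, even when $M$ has interior points.

**Example 1.** Let $k\geqslant2$, $D=Z=W=\mathbb R$, $Z_+=[0,\infty)$ and $W_+=E=\{0\}$. Put $H(x)=\{x\}$, $G(0)=\{0\}$, and $G(x)=\{-1\}$ for $x\ne0$. Two distinct reals have a nonzero mixture, so $J$ is $\Lambda$-semiconvexlike. At $b=0$ neither system has a solution.

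## 5. Weak E-minimisers and Optimality Conditions

Let $Y$ be a separable topological vector space with a convex cone $Y_+\neq Y$ that contains $O$ and has nonempty interior. Let $F:D\to2^Y$ have nonempty values. For $b\in W$, consider the problem
$$(\mathrm P_b)\qquad\min F(x)\quad\text{such that}\quad-G(x)\cap Z_+\neq\emptyset,\quad(b-H(x))\cap W_+\ne\emptyset,$$
with feasible set $K_b$.

**Definition 3:** Let $E\subset Y$ be nonempty. A pair $(x_0,y_0)$ with $x_0\in K_b$ and $y_0\in F(x_0)$ is a *weak E-minimiser* if $(y_0-F(K_b)-E)\cap\operatorname{int}Y_+=\emptyset$.

This is the notion of [**8**], except that we do not require $O\in E$. Weak minimisers correspond to $E=\{O\}$. Put $I(x)=F(x)\times G(x)\times H(x)$. The terms of Section 4 now refer to $I$, with $Y\times Z$ in place of $Z$.

**Theorem 5.** *Assume* (a) *or* (b)*, and let $I$ be $\Lambda$-semiconvexlike. There is a negligible set $\mathcal N\subset W$ with the following property. For every $b\notin\mathcal N$, every nonempty convex $E$, and every weak E-minimiser $(x_0,y_0)$ of $(\mathrm P_b)$, there is $(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W_+^*$ with $(y^*,z^*)\ne O$ and*
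$$\langle y+e,y^*\rangle+\langle z,z^*\rangle+\langle w-b,w^*\rangle\geqslant\langle y_0,y^*\rangle\qquad\forall(y,z,w)\in I(D),\ \forall e\in E.\tag{13}$$
*If $Z=\{O\}$, or if $-G(x)\cap\operatorname{int}Z_+\ne\emptyset$ for some $x\in K_b$, then $y^*\neq O$. Conversely, a feasible pair satisfying (13) with $y^*\ne O$ is a weak E-minimiser.*

**Proof:** Feasibility implies $b\in A$. So if $A$ is negligible, we take $\mathcal N=A$. Otherwise, apply Theorem 4 to $I$ and the convex set $(E-y_0)\times\{O\}$. System 1 has no solution, which gives (13) with $(y^*,z^*)\neq O$.

If $y^*=O$, then $z^*\ne O$, and a feasible point satisfying the $G$-constraint strictly violates (13). For the converse, a feasible outcome with $y_0-y-e\in\operatorname{int}Y_+$ violates (13) when $y^*\neq O$. ∎

From now on $Z=\{O\}$, the spaces $Y$ and $W$ are finite dimensional, and $\Lambda$ is rational. All constraints are then carried by $H$, and
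$$M=I(D)+(\operatorname{int}Y_+)\times W_+\subset Y\times W.$$
No constraint qualification is imposed. When $Y=\mathbb R$ and $Y_+=[0,\infty)$, let $v(b)=\inf F(K_b)$ be the optimal value.

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$, $\Lambda$ and $\dim W$, with the following property. Let $v$ be measurable on $Q=Q(O,1)$, with values in $[0,1]\cup\{+\infty\}$. Suppose that (4), with $\delta$ added to its right side, holds for all pairs in $Q\cap\{v<+\infty\}$ outside a set of measure $\delta$. Then there is $Q'\subset Q$ with $|Q\setminus Q'|<\varepsilon$ such that each $b\in Q'$ with $v(b)<+\infty$ has a multiplier $w^*\in W^*$ satisfying*
$$v(b')+\langle b'-b,w^*\rangle\geqslant v(b)-\varepsilon\qquad\forall b'\in Q'.$$

**Proof:** Let $B=\{(s,b):b\in Q,\ v(b)<s<2\}$. Two points of $B$ mix if they lie more than $\delta$ above the graph, over a pair that is not exceptional. So $\Delta(B)$ is at most a constant times $\delta$. For small $\delta$, Theorem 2 gives a compact convex set $C$ with $|B\triangle C|<\varepsilon^2/2$.

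Let $Q'$ consist of those $b\in Q$ over which the sections of $B$ and $C$ differ by less than $\varepsilon/2$ in measure, and which are not on the boundary of the projection of $C$. Then $|Q\setminus Q'|<\varepsilon$.

The function $g(b)=\inf\{s:(s,b)\in C\}$ is convex. If $b\in Q'$ and $v(b)<+\infty$, then $|g(b)-v(b)|\leqslant\varepsilon/2$, and $b$ is interior to the domain of $g$. Take $-w^*$ to be a subgradient of $g$ at $b$. ∎

For recurrent problems we parametrise weak minimisers by reference points. Fix $t\in\operatorname{int}Y_+$. For $a\in Y$, put
$$\phi(a,b)=\inf\{s:(a+st,b)\in M\}.$$
Any feasible pair $(x_0,y_0)$ with $y_0\in a+\phi(a,b)t-Y_+$ is a weak minimiser of $(\mathrm P_b)$. Every weak minimiser arises in this way, with $a=y_0$.

**Theorem 6.** *Let $Y$ and $W$ be finite dimensional, let $\Lambda$ be rational, and let $M$ be measurable and $\Lambda$-recurrent. For almost every $(a,b)$ with $\phi(a,b)$ finite, there are $(y^*,w^*)\in Y_+^*\times W_+^*$ with $\langle t,y^*\rangle=1$, and an open ball $Q$ about $(a,b)$, such that*
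$$\langle y-a,y^*\rangle+\langle w-b,w^*\rangle\geqslant\phi(a,b)\tag{14}$$
*for almost all $(y,w)\in M\cap\bigl(Q+\mathbb R(t,O)\bigr)$. If $M$ is contained in its essential closure, then (14) holds for all these $(y,w)$.*

**Proof:** The set $\operatorname{epi}\phi$ is the inverse image of $M$ under the linear surjection $(s,a,b)\mapsto(a+st,b)$. Hence it is measurable and $\Lambda$-recurrent. Apply Theorem 3, and write the approximate gradient as $-(y^*,w^*)$.

The first order expansion of $\phi$ at $(a,b)$ is valid on a set of density one. Given $c\in Y\times W$ and small $\tau>0$, this set contains two points $m$ and $m+\tau c$ with $m$ within distance $\tau$ of $(a,b)$. For $c\in Y_+\times W_+$ we have $\phi(m+\tau c)\leqslant\phi(m)$. For $c=(t,O)$ we have $\phi(m+\tau c)=\phi(m)-\tau$. Letting $\tau\to0$ gives $(y^*,w^*)\in Y_+^*\times W_+^*$ and $\langle t,y^*\rangle=1$.

Let $Q$ be a ball on which (10) holds almost everywhere. If $(y,w)=(a'+st,w)\in M$ with $(a',w)\in Q$, then $s>\phi(a',w)$. So (10) yields (14) for almost all such triples $(s,a',w)$, and hence for almost all such $(y,w)$.

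Finally, the points of $Q+\mathbb R(t,O)$ violating (14) form an open set which meets $M$ in a null set. This open set therefore misses the essential closure of $M$. ∎

**Corollary 2.** *Let $\Xi$ be a real vector space and let $C\subset\mathbb R^d\times\Xi$ be convex. Let $f:C\to\mathbb R$ be convex and bounded below, and let $h:C\to\mathbb R^n$ be affine. Put*
$$D=C\cap(\mathbb Z^d\times\Xi),\qquad v(b)=\inf\{f(x):x\in D,\ h(x)=b\}.$$
*Suppose that for each $j\in\mathbb Z^d$ the set $h\bigl(C\cap(\{j\}\times\Xi)\bigr)$ is empty or has interior. Then for almost every $b\in h(D)$ there are $w^*\in\mathbb R^n$ and $r,\kappa>0$ such that*
$$f(x)+\langle h(x)-b,w^*\rangle\geqslant v(b)\qquad\forall x\in D\text{ with }\|h(x)-b\|<r,$$
$$f(x)+\kappa\|h(x)-b\|\geqslant v(b)\qquad\forall x\in D.$$

**Proof:** Here $M=\{(s,h(x)):x\in D,\ s>f(x)\}$ is a countable union of convex sets with interior. So it is measurable and lies in its essential closure. Among any $2^d+1$ of its points, two come from integer vectors congruent modulo $2$, and these mix with weight $1/2$. Theorem 6 gives the first inequality. The second follows from the first and the lower bound on $f$. ∎

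The null set of outcomes in Theorem 6, and the interior condition in Corollary 2, cannot be omitted.

**Example 2.** Minimise $j_3$ over $j\in\mathbb Z^3$ and $\xi\in\mathbb R$, subject to $|\xi|\leqslant j_3\leqslant1$ and $j_1+\sqrt2\,j_2+\xi=b$. The optimal value is $0$ on the dense null set $\mathbb Z+\sqrt2\,\mathbb Z$, and it is $1$ elsewhere.

We have not proved Theorems 2 and 3 for irrational weights, and the proof of Theorem 2 gives no explicit value of $\delta$.

## References

[1] M. Baes, T. Oertel and R. Weismantel, 'Duality for mixed-integer convex minimization', *Math. Program.* **158** (2016), 547–564.

[2] V. Bergelson, B. Host and B. Kra, 'Multiple recurrence and nilsequences', *Invent. Math.* **160** (2005), 261–303.

[3] M.J. Feizollahi, S. Ahmed and A. Sun, 'Exact augmented Lagrangian duality for mixed integer linear programming', *Math. Program.* **161** (2017), 365–387.

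[4] A. Figalli and D. Jerison, 'Quantitative stability for sumsets in $\mathbb R^n$', *J. Eur. Math. Soc.* **17** (2015), 1079–1106.

[5] H. Furstenberg, 'Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions', *J. Analyse Math.* **31** (1977), 204–256.

[6] B. Host and B. Kra, 'Nonconventional ergodic averages and nilmanifolds', *Ann. of Math.* **161** (2005), 397–488.

[7] B. Host and B. Kra, *Nilpotent structures in ergodic theory*, Math. Surveys Monogr. **236** (Amer. Math. Soc., Providence, 2018).

[8] Y.W. Huang, 'Optimality conditions for vector optimisation with set-valued maps', *Bull. Austral. Math. Soc.* **66** (2002), 317–330.

[9] T. Illés and G. Kassay, 'Theorems of the alternative and optimality conditions for convexlike and general convexlike programming', *J. Optim. Theory Appl.* **101** (1999), 243–257.

[10] M. Kojman, M.A. Perles and S. Shelah, 'Sets in a Euclidean space which are not a countable union of convex subsets', *Israel J. Math.* **70** (1990), 313–342.

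[11] M.N. Kolountzakis, 'Infinite patterns that can be avoided by measure', *Bull. London Math. Soc.* **29** (1997), 415–424.

[12] M. Lubin, J.P. Vielma and I. Zadik, 'Mixed-integer convex representability', *Math. Oper. Res.* **47** (2022), 720–749.

[13] S. Paeck, 'Convexlike and concavelike conditions in alternative, minimax, and minimization theorems', *J. Optim. Theory Appl.* **74** (1992), 317–332.

[14] L. Rademacher and S. Vempala, 'Testing geometric convexity', in *FSTTCS 2004*, Lecture Notes in Comput. Sci. **3328** (Springer, Berlin, 2004), pp. 469–480.

[15] S. Saks, *Theory of the integral*, 2nd ed. (Stechert, New York, 1937).

[16] J.E. Spingarn and R.T. Rockafellar, 'The generic nature of optimality conditions in nonlinear programming', *Math. Oper. Res.* **4** (1979), 425–430.

[17] H. Whitney, 'On totally differentiable and smooth functions', *Pacific J. Math.* **1** (1951), 143–159.

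[18] X.M. Yang, X.Q. Yang and G.Y. Chen, 'Theorems of the alternative and optimization with set-valued maps', *J. Optim. Theory Appl.* **107** (2000), 627–640.

[19] T. Ziegler, 'A non-conventional ergodic theorem for a nilsystem', *Ergodic Theory Dynam. Systems* **25** (2005), 1357–1370.

[20] T. Ziegler, 'Universal characteristic factors and Furstenberg averages', *J. Amer. Math. Soc.* **20** (2007), 53–97.
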